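# UNIFORMLY STRICTLY PSEUDO-CONTRACTIVE SEMI-GROUPS ON CONVEX SETS IN HILBERT SPACES: RIGIDITY IN CONTINUOUS TIME AND DIVERGENT ERGODIC MEANS IN DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative method of Ye and Huang combines a uniformly $k$-strictly pseudo-contractive family with the ergodic means of a nonexpansive semi-group. We ask whether the semi-group may also be uniformly $k$-strictly pseudo-contractive. In continuous time this adds nothing: for every $k<1$, such a semi-group with continuous orbits on a closed convex subset of a Hilbert space is nonexpansive. In discrete time the mean ergodic theorem fails: for every $k\in(0,1)$ we construct a self-mapping of a bounded closed convex subset of $\ell^2$ whose powers are all $k$-strictly pseudo-contractive and which has an orbit whose Cesàro means do not converge weakly.

*2020 Mathematics Subject Classification:* 47H09, 47H20, 47H25.

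*Keywords:* Strictly pseudo-contractive mappings, nonexpansive semi-groups, nonlinear ergodic theorem, Kōmura's theorem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of a mapping $T$.

Let $0\le k<1$. Following Browder and Petryshyn [5], we call $V:C\to C$ *$k$-strictly pseudo-contractive* if
$$\|Vx-Vy\|^2\le\|x-y\|^2+k\|(I-V)x-(I-V)y\|^2,\quad\forall x,y\in C.\tag{1.1}$$
For $k=0$ these are the nonexpansive mappings. A family is *uniformly* $k$-strictly pseudo-contractive if all its members satisfy (1.1) with the same $k$.

A *one-parameter semi-group* on $C$ is a family $\mathcal S=\{S(s):s\ge0\}$ of self-mappings of $C$ such that

(S1) $S(0)=I$ and $S(s+t)=S(s)S(t)$ for $s,t\ge0$;

(S2) $s\mapsto S(s)x$ is continuous on $[0,\infty)$ for each $x\in C$.

A *discrete semi-group* is the family of powers of one mapping $T$.

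In 1975, Baillon [1] proved that if $T:C\to C$ is nonexpansive and has a fixed point, then the means $\frac1n\sum_{j=1}^nT^jx$ converge weakly to a fixed point. Baillon and Brezis [2] obtained the one-parameter version, and Hirano and Takahashi [7] treated asymptotically nonexpansive mappings. Norm convergence can fail, even for firmly nonexpansive mappings, as Bauschke and Tung [3] recently showed.

In 1997, Shimizu and Takahashi [11] based a strongly convergent iteration on the fact that ergodic means are approximate fixed points. Ye and Huang [12] used the same fact to study the scheme
$$x_{n+1}=\alpha_n(u+\gamma f(y_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)\frac1{t_n}\int_0^{t_n}S(s)P_{C}W_ny_n\,ds.\tag{1.2}$$
Here $y_n$ is obtained from $x_n$ by solving an auxiliary equilibrium problem, $f$ is a contraction, $A$ is strongly positive, and $P_C$ is the metric projection onto the domain of $\mathcal S$. The $W$-mapping $W_n$ is built from a uniformly $k$-strictly pseudo-contractive family $\{V_i\}$, whereas $\mathcal S$ is required to be nonexpansive.

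It is natural to ask whether $\mathcal S$ can be allowed the same constant $k$ as $\{V_i\}$. Semi-groups of pseudo-contractive type have been studied as a generalization of nonexpansive ones; see Zhang [13]. In discrete time, mappings whose powers all satisfy (1.1) form a subclass of the asymptotically strict pseudo-contractions considered by Kim and Xu [8].

Motivated by [12], we answer this question in both settings.

**(A)** For every $k<1$, a uniformly $k$-strictly pseudo-contractive one-parameter semi-group on $C$ is nonexpansive (Theorem 3.1).

**(B)** For every $k\in(0,1)$, any bounded sequence in a Hilbert space is, up to a scale factor, an orthogonal projection of an orbit of a uniformly $k$-strictly pseudo-contractive discrete semi-group on a bounded closed convex set (Theorem 3.2). Thus Baillon's theorem fails for this class, and no fixed regular summability matrix restores it (Corollary 3.2).

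An elementary example shows that the discrete version of (1.2) can also diverge for every $k\in(0,1)$ (Example 3.1).

Statement (A) is easy for Lipschitz orbits. Summing (1.1) over small time steps bounds the increase of a squared distance by $k$ times a quadratic variation, which then vanishes. A continuous orbit, however, can have positive or infinite quadratic variation, and (A) is false on nonconvex domains (Remark 3.1). The closest earlier result is Kōmura's theor [9], [4, Chapter IV], which supplies a dense set of Lipschitz orbits but assumes nonexpansiveness. We borrow from that theory the use of the resolvents of $I-S(h)$, and from [1] the averaging of inequalities along an orbit. The additional ingredient is the smoothing argument in Steps 1–3 of Theorem 3.1. To our knowledge, (A) and (B) are new.

## 2. Preliminaries

We put $c=(1-k)/2$ and $L=(1+k)/(1-k)$. The facts in the first lemma are standard.

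**Lemma 2.1.** *For $V:C\to C$, condition (1.1) is equivalent to the nonexpansiveness of $kI+(1-k)V$, and also to*
$$\langle(I-V)x-(I-V)y,x-y\rangle\ge c\|(I-V)x-(I-V)y\|^2,\quad\forall x,y\in C.\tag{2.1}$$
*Such a mapping is $L$-Lipschitz. For $\lambda>0$ and $x\in C$ there is a unique $y=J^V_\lambda x\in C$ with $y+\lambda(y-Vy)=x$, and $I-J^V_\lambda$ is nonexpansive.*

*Proof.* Expanding (1.1) gives (2.1). The assertion about $N=kI+(1-k)V$, and hence the Lipschitz bound, follows from
$$\|kv+(1-k)w\|^2-\|v\|^2=(1-k)\big(\|w\|^2-\|v\|^2-k\|v-w\|^2\big).\tag{2.2}$$
The point $y$ is the fixed point of the contraction $y\mapsto(x+\lambda'Ny)/(1+\lambda')$ of $C$, where $\lambda'=\lambda/(1-k)$. Finally, if $y'=J^V_\lambda x'$, then $x-x'$ is the sum of $y-y'$ and $(x-y)-(x'-y')$. These two vectors have nonnegative inner product by (2.1). □

The next two results are used only in the corollaries.

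**Lemma 2.2.** ([2], [11]) *Let $\mathcal S$ be a nonexpansive one-parameter semi-group on $C$, and put $M_tx=\frac1t\int_0^tS(s)x\,ds$.*

(1) *If $\mathcal S$ has a common fixed point, then for each $x\in C$, $M_tx$ converges weakly to one as $t\to\infty$.*

(2) *If $C$ is bounded, then $\sup_{x\in C}\|M_tx-S(h)M_tx\|\to0$ as $t\to\infty$, for each $h\ge0$.*

**Lemma 2.3.** (Steinhaus; see [6]) *Let $(c_{nj})$ be a real matrix that is regular, that is, preserves the limits of convergent sequences. Then there is a sequence $(d_j)$ of zeros and ones for which $\sum_jc_{nj}d_j$ has no limit as $n\to\infty$.*

Now let $\mathcal S$ be a uniformly $k$-strictly pseudo-contractive one-parameter semi-group on $C$. Define $M_t$ as above, and write
$$B_h=I-S(h),\qquad J_{\lambda,h}=J_\lambda^{S(h)},$$
$$\omega(x,t)=\max_{0\le s\le t}\|B_sx\|,\qquad E(x,t,h)=\frac1t\int_0^t\|B_hS(s)x\|^2ds.$$
The mapping $M_t:C\to C$ satisfies (1.1), because $kI+(1-k)M_t$ is an average of nonexpansive mappings. We shall freely use
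$$\|M_tx-x\|\le\omega(x,t),\qquad\omega(y,t)\le\omega(x,t)+(L+1)\|x-y\|,$$
$$\|B_hS(s)x\|\le L\|B_hx\|,\qquad E(x,t,h)\le L^2\|B_hx\|^2.$$

**Lemma 2.4.** *For $x,y\in C$ and $0<h\le t$,*
$$\begin{aligned}&\langle B_hy,M_tx-y\rangle+\frac ct\int_0^t\|B_hS(s)x-B_hy\|^2ds\\&\qquad\le\frac12E(x,t,h)+\frac h{2t}\big(\|x-y\|+\omega(x,t)\big)^2.\end{aligned}\tag{2.3}$$

*Proof.* Put $x_s=S(s)x$. By (2.1),
$$\begin{aligned}\langle B_hy,x_s-y\rangle+c\|B_hx_s-B_hy\|^2&\le\langle x_s-x_{s+h},x_s-y\rangle\\&=\tfrac12\big(\|B_hx_s\|^2+\|x_s-y\|^2-\|x_{s+h}-y\|^2\big).\end{aligned}$$
Integrate over $[0,t]$. The integral of $\|x_s-y\|^2-\|x_{s+h}-y\|^2$ is at most $\int_0^h\|x_s-y\|^2ds$, which gives (2.3). □

**Lemma 2.5.** *Let $x\in C$ and $0<h\le t$. Then*
$$\|B_hM_tx\|^2\le\frac2cE(x,t,h)+\frac{4h}{ct}\,\omega(x,t)^2.\tag{2.4}$$
*If also $0<2\lambda h\le t$, then for every $w\in C$,*
$$\|w-J_{\lambda,h}w\|\le\|w-x\|+3\omega(x,t)+L\sqrt\lambda\,\|B_hx\|.\tag{2.5}$$

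*Proof.* For (2.4), take $y=M_tx$ in (2.3). Then use $c\le1/2$ and
$$\|B_hy\|^2\le2\|B_hS(s)x-B_hy\|^2+2\|B_hS(s)x\|^2.$$

For (2.5), take $y=J_{\lambda,h}M_tx$, and put $d=\|M_tx-y\|$ and $r=\omega(x,t)$. Since $\lambda B_hy=M_tx-y$, (2.3) gives
$$d^2\le\tfrac12\lambda L^2\|B_hx\|^2+\tfrac14(d+2r)^2\le\tfrac12\lambda L^2\|B_hx\|^2+\tfrac12d^2+2r^2.$$
Thus $d\le L\sqrt\lambda\|B_hx\|+2r$. As $I-J_{\lambda,h}$ is nonexpansive, $\|w-J_{\lambda,h}w\|\le d+\|w-M_tx\|$, and (2.5) follows. □

For the discrete construction, let $\{e_i\}$ be the standard basis of $\ell^2(\mathbb Z)$, and let $U$ be the shift $Ue_i=e_{i+1}$.

**Lemma 2.6.** *Let $0<k<1$, $\varepsilon=k/5600$, $0<\theta\le1$ and $1\le g\le(1-\varepsilon\theta)^{-1}$. Let $m\in\ell^2(\mathbb Z)$ be a unit vector with $m_i^2\ge1/5$ for some $i$, and let $\Pi$ be an orthogonal projection with $\Pi m=0$. Define*
$$G\xi=g\langle\xi,m\rangle m+(1-\theta)\Pi\xi.\tag{2.6}$$
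*Then for all $\xi$ and all $n\ge1$,*
$$\|G\xi\|^2+\varepsilon\theta\langle\xi,m\rangle^2\le\|\xi\|^2+k\|\xi-U^nG\xi\|^2.\tag{2.7}$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\tfrac15\le m_i^2=\sum_{j\ge0}\big(m_{i+jn}^2-m_{i+(j+1)n}^2\big)\le2\|m-U^nm\|.$$
Hence $\|m-gU^nm\|^2=(g-1)^2+g\|m-U^nm\|^2\ge1/100$. Write $\xi=\sigma m+\zeta$ with $\zeta\perp m$. Then $|\sigma|/10\le\|\xi-U^nG\xi\|+2\|\zeta\|$, so
$$\sigma^2\le200\|\xi-U^nG\xi\|^2+800\|\zeta\|^2.$$
Since $\varepsilon\theta\le1/2$, we have $g^2-1\le6\varepsilon\theta$. Using $7\varepsilon=k/800$, we obtain
$$\|G\xi\|^2+\varepsilon\theta\sigma^2-\|\xi\|^2\le7\varepsilon\theta\sigma^2-\theta\|\zeta\|^2\le k\|\xi-U^nG\xi\|^2.\qquad\square$$

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $0\le k<1$, and let $\mathcal S$ be a uniformly $k$-strictly pseudo-contractive family on $C$ satisfying* (S1) *and* (S2). *Then every $S(s)$ is nonexpansive.*

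*Proof.* There are five steps. The letter $K$ denotes constants that depend only on $k$ and may change from line to line. Fix $x\in C$ and $t>0$, and put $r=\omega(x,t)$. In Steps 1–3, $\lambda\ge2$ is a parameter on which $K$ does not depend, and $\tau=\lambda^{-4}t$.

**Step 1.** We find $w\in C$ such that
$$\|w-x\|\le K\lambda^{3/2}r,\qquad\|w-M_\tau w\|\le K\lambda^{-3/2}r,\qquad\omega(w,\tau)\le Kr.\tag{3.1}$$

By Lemma 2.1, there is $w\in C$ with $w+\lambda^3(w-M_\tau w)=M_tx$. Put $d=\|M_tx-w\|$. For $0<h\le\tau$, we have $\|B_hS(s)x\|\le Lr$, and therefore
$$\|B_hS(s)x-B_hw\|^2\ge\tfrac12\|B_hw\|^2-L^2r^2.$$
Apply (2.3) with $y=w$ and average over $h\in(0,\tau]$. The average of $B_hw$ is $\lambda^{-3}(M_tx-w)$, so
$$\lambda^{-3}d^2+\frac c{2\tau}\int_0^\tau\|B_hw\|^2dh\le\big(\tfrac12+c\big)L^2r^2+\lambda^{-4}(d^2+4r^2).$$
As $\lambda^{-4}\le\frac12\lambda^{-3}$, this proves the first two estimates in (3.1). It also gives $\frac1\tau\int_0^\tau\|B_hw\|\,dh\le Kr$.

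For $h,s\in[0,\tau/2]$ we have
$$\|B_hw\|\le\|B_{h+s}w\|+\|S(h)S(s)w-S(h)w\|\le\|B_{h+s}w\|+L\|B_sw\|.$$
Averaging over $s$ yields $\omega(w,\tau/2)\le Kr$. Since $\|B_{2h}w\|\le(1+L)\|B_hw\|$, the third estimate follows.

**Step 2.** We show that
$$E(w,\tau/2,h)\le Kr^2/\lambda,\qquad 0<h\le\lambda^{-4}\tau.\tag{3.2}$$

Fix such an $h$, and note that $2\lambda^2h\le\tau$. Put
$$v=J_{\lambda,h}w,\qquad y=J_{\lambda^2,h}w.$$
Apply (2.5) with $(w,\tau)$ in place of $(x,t)$. By (3.1), $\|w-v\|\le K\lambda^{1/2}r$. Consequently
$$\|B_hv\|\le K\lambda^{-1/2}r,\qquad\omega(v,\tau)\le K\lambda^{1/2}r.$$
Apply (2.5) again, now with $(v,\tau,\lambda^2)$ in place of $(x,t,\lambda)$. We get
$$\|w-y\|\le K\lambda^{1/2}r,\qquad\|B_hy\|\le K\lambda^{-3/2}r,\qquad\omega(y,\tau)\le K\lambda^{1/2}r.\tag{3.3}$$
Next use (2.3) with both points equal to $y$ and with $\tau$ in place of $t$. Since $w-y=\lambda^2B_hy$,
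$$\langle w-y,M_\tau y-y\rangle\le\frac{\lambda^2}2\Big(L^2\|B_hy\|^2+\lambda^{-4}\omega(y,\tau)^2\Big)\le Kr^2/\lambda.\tag{3.4}$$

Put $\Delta(s)=B_sw-B_sy$. Averaging (2.1) over $s\in[0,\tau]$ and using (3.1), (3.3) and (3.4), we obtain
$$\frac c\tau\int_0^\tau\|\Delta(s)\|^2ds\le\langle w-M_\tau w,w-y\rangle+\langle M_\tau y-y,w-y\rangle\le Kr^2/\lambda.$$
Finally,
$$B_hS(s)w=\Delta(s+h)-\Delta(s)+B_hS(s)y.$$
The last term has norm at most $K\lambda^{-3/2}r$, and $h\le\tau/2$. Squaring and averaging over $s\in[0,\tau/2]$ proves (3.2).

**Step 3.** We show that there are $K_0>0$ and $\vartheta\in(0,1)$, depending only on $k$, such that for all $x\in C$ and $t>0$ some $x'\in C$ satisfies
$$\|x'-x\|\le K_0\,\omega(x,t),\qquad\omega(x',\vartheta t)\le\tfrac12\,\omega(x,t).\tag{3.5}$$

Take $x'=M_{\tau/2}w$. Unlike the auxiliary points in Step 2, this point does not depend on $h$. By (2.4), (3.1) and (3.2),
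$$\|B_hx'\|^2\le Kr^2/\lambda\quad(0<h\le\lambda^{-8}t),\qquad\|x'-x\|\le K\lambda^{3/2}r.$$
Choose $\lambda$ sufficiently large in terms of $k$, and put $\vartheta=\lambda^{-8}$.

**Step 4.** We show that for $0<h\le t$ there is $y\in C$ with
$$\|y-x\|\le K\omega(x,t),\qquad\|B_hy\|\le K\frac ht\,\omega(x,t).\tag{3.6}$$

Iterating (3.5) from $x_0=x$ gives points $x_j\in C$ with
$$\omega(x_j,\vartheta^jt)\le2^{-j}r,\qquad\|x_j-x\|\le2K_0r.$$
Choose an integer $l\ge1$, depending only on $k$, such that $\vartheta^{2^{-l}}\ge1/2$. Let $j$ satisfy $\vartheta^{j+1}<h/t\le\vartheta^j$. For $\alpha=2^{-l}$ we have $2^{-j}\le2(h/t)^\alpha$, so $y=x_j$ satisfies
$$\|y-x\|\le Kr,\qquad\|B_hy\|\le K(h/t)^\alpha r.\tag{3.7}$$

Suppose that (3.7) holds with some $\alpha\le1/2$. Put $\Lambda=\frac12(t/h)^{2\alpha}$ and $y'=J_{\Lambda,h}x$. Then $2\Lambda h\le t$, and (2.5) gives
$$\|x-y'\|\le\|x-y\|+3\omega(y,t)+L\sqrt\Lambda\,\|B_hy\|\le Kr.$$
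Hence $\|B_hy'\|=\|x-y'\|/\Lambda\le K(h/t)^{2\alpha}r$. Thus the exponent in (3.7) can be doubled, and $l$ doublings give (3.6).

**Step 5.** We prove that $S(s)$ is nonexpansive.

Let $z_1,z_2\in C$ and $s,t>0$, and put $\rho=\omega(z_1,t)+\omega(z_2,t)$. Take an integer $n$ with $h=s/n\le t$. Let $y_1,y_2$ be the points given by (3.6) for $z_1,z_2$. Applying (1.1) to $S(h)$ successively $n$ times, we get
$$\begin{aligned}\|S(s)y_1-S(s)y_2\|^2&\le\|y_1-y_2\|^2+k\sum_{j=0}^{n-1}\|B_hS(jh)y_1-B_hS(jh)y_2\|^2\\&\le\|y_1-y_2\|^2+\frac{Ks^2\rho^2}{nt^2}.\end{aligned}$$
Since $S(s)$ is $L$-Lipschitz, it follows that
$$\|S(s)z_1-S(s)z_2\|\le\|z_1-z_2\|+K\rho+\frac{Ks\rho}{t\sqrt n}.$$
Let $n\to\infty$, and then $t\to0$. By (S2), $\rho\to0$, and the theorem follows. □

Combining Theorem 3.1 with Lemma 2.2 gives the following.

**Corollary 3.1.** *For every $k<1$, both assertions of Lemma 2.2 hold for uniformly $k$-strictly pseudo-contractive one-parameter semi-groups on $C$. Allowing such semi-groups in (1.2) adds no new instance of the scheme.*

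**Remark 3.1.** For $0<k<1$, neither convexity nor continuity at $s=0$ can be omitted from Theorem 3.1.

(a) In $L^2(\mathbb R)\oplus\mathbb R$, put $z(s)=(\mathbf 1_{[s,s+1]},\sqrt k\min\{s,1\})$. On $\{0\}\cup\{z(s):s\ge0\}$ define $S(t)0=0$ and $S(t)z(s)=z(s+t)$. Distances between points of the curve do not increase, and
$$\|z(s+t)\|^2-\|z(s)\|^2\le2k\min\{t,1\}\le k\|z(s+t)-z(s)\|^2.$$
Thus (1.1), (S1) and (S2) hold, although $\|z(1)\|>\|z(0)\|$.

(b) On $\mathbb R$, put $Qx=\max\{x,-Lx\}$. Then $Q^2=Q$, and $Q$ satisfies (1.1) because $kx+(1-k)Qx=|x|$. The family $S(0)=I$, $S(s)=Q$ for $s>0$, satisfies (S1) and is not nonexpansive.

We now turn to discrete time.

**Theorem 3.2.** *For every $k\in(0,1)$ there is $\delta>0$ with the following property. Let $Y$ be a real Hilbert space and let $(b_n)_{n\ge1}$ be any sequence in its closed unit ball. Then there are a bounded closed convex set $C\subset\ell^2(\mathbb Z)\oplus Y$ containing $(e_0,0)$ and a mapping $T:C\to C$ such that*

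(i) *every $T^n$ is $k$-strictly pseudo-contractive;*

(ii) *$F(T)=\{0\}$;*

(iii) *$T^n(e_0,0)=(e_n,\delta b_n)$ for all $n\ge1$.*

*Proof.* Inequality (1.1) leaves no room to perturb the shift in directions that are almost invariant under $U^n$. We therefore first retract a simplex onto a set that tapers to a line segment near each vertex. The sequence $(b_n)$ is then recorded on these segments.

Put $\varepsilon=k/5600$. Since $\int_0^{1/6}ds/s=\infty$, there is a continuous function $\chi\ge0$, supported in $[a,1/6]$ for some $a\in(0,1/6)$, with $s\chi(s)\le\varepsilon$ and $\int\chi=2$. Define $\psi\in C^2(\mathbb R)$ by $\psi''=\chi$ and $\psi(0)=\psi'(0)=0$. Then
$$\psi=0\ \text{on }(-\infty,a],\qquad0\le\psi'\le2,\qquad0\le s\psi''(s)\le\varepsilon,\qquad\psi(s)\ge s\ \text{for }s\ge\tfrac13.\tag{3.8}$$
Consider the bounded closed convex set
$$D=\Big\{x\in\ell^2(\mathbb Z):x_i\ge0\ \text{for all }i,\ \sum_ix_i\le1\Big\}.$$
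For $x\in D$, put $p_i(x)=1-x_i$ and $q_i(x)=\|x-x_ie_i\|$, so that $q_i(x)\le p_i(x)$. Define the relatively open sets
$$O_i=\{x\in D:q_i(x)>\psi(p_i(x))\},\qquad O_i'=\{x\in D:p_i(x)<a\}.$$
By (3.8), $x_i>2/3$ on $O_i\cup O_i'$. Hence these unions are disjoint for different $i$. Put $X=D\setminus\bigcup_iO_i$.

**Step 1.** We construct a continuous retraction $R:D\to X$ that commutes with $U$.

Let $R=I$ on $X$. For $x\in O_i$, write
$$x=(1-p)e_i+q\nu,\qquad\|\nu\|=1,\quad\nu\perp e_i,\quad\psi(p)<q\le p<\tfrac13,$$
and consider the function
$$\varphi(s)=s-p-(q-\psi(s))\psi'(s).$$
For $s\ge p$ we have $q\psi''(s)\le\varepsilon$, so
$$\varphi'(s)=1+\psi'(s)^2-(q-\psi(s))\psi''(s)\ge1-\varepsilon.\tag{3.9}$$
Choose $s^*\in(p,1/3)$ with $\psi(s^*)=q$. Since $\varphi(p)\le0<\varphi(s^*)$, the function $\varphi$ has a unique zero $s\ge p$, and $s<s^*$. Moreover $\psi(s)<q$, because equality would force $s=p$. Define
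$$Rx=(1-s)e_i+\psi(s)\nu.\tag{3.10}$$

We have $0\le Rx\le x$ coordinatewise, so $Rx\in D$. Also $q_i(Rx)=\psi(p_i(Rx))$ and $(Rx)_i>2/3$, so $Rx\in X$. Thus $R^2=R$, and the definition shows that $RU=UR$. If $p\le a$, then $s=p$. Together with $R=I$ on $X$, this gives
$$Rx=x_ie_i\qquad(x\in O_i').\tag{3.11}$$

By (3.9) and the implicit function theorem, $s$ is locally a $C^1$ function of $(p,q)$. The local solution is the chosen zero, since it satisfies $s-p=(q-\psi(s))\psi'(s)\ge0$. Hence on $O_i$ the mapping $R$ is locally the restriction of a $C^1$ mapping.

For $x\in O_i$ and $\bar x\in X$,
$$\|Rx-x\|=\sqrt{1+\psi'(s)^2}\,(q-\psi(s))\le\sqrt5\,(q-\psi(p))\le3\sqrt5\,\|x-\bar x\|,$$
because $q_i-\psi\circ p_i$ is $3$-Lipschitz and nonpositive at $\bar x$. So $R$ is also continuous at the points of $X$.

**Step 2.** We show that on $O_i\cup O_i'$ the derivative of $R$ has the form described in Lemma 2.6.

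Let $x\in O_i$, and let $\Pi$ be the orthogonal projection onto $\{e_i,\nu\}^\perp$. The derivatives in a direction $\xi$ are
$$\dot p=-\xi_i,\qquad\dot q=\langle\xi,\nu\rangle,\qquad\dot\nu=\frac{\Pi\xi}q,\qquad\dot s=\frac{\dot p+\psi'(s)\dot q}{\varphi'(s)}.$$
Differentiating (3.10), we obtain (2.6) with
$$m=\frac{-e_i+\psi'(s)\nu}{\sqrt{1+\psi'(s)^2}},\qquad\theta=1-\frac{\psi(s)}q,\qquad g=\frac{1+\psi'(s)^2}{1+\psi'(s)^2-\theta q\psi''(s)}.$$
Here $0<\theta\le1$. By (3.8), $m_i^2\ge1/5$ and $1\le g\le(1-\varepsilon\theta)^{-1}$.

On $O_i'$, formula (3.11) gives (2.6) with $m=-e_i$ and $\theta=g=1$. Note that $m=-e_i$ and $\theta=1$ at every point of $O_i\cup O_i'$ where $p_i\le a$.

**Step 3.** We define $T$ and verify (ii) and (iii).

Let $C=D\times\{\eta\in Y:\|\eta\|\le1\}$, and put $b_i=0$ for $i\le0$. Define
$$\Phi(x)=\sqrt\varepsilon\sum_i\max\{a-p_i(x),0\}\,b_i,\qquad T(x,\eta)=(URx,\Phi(Ux)).$$
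Near any point of $D$, at most one term of the sum is nonzero. Thus $T$ is continuous and maps $C$ into $C$. From (3.11) and $Rx\le x$ we get $\Phi\circ R=\Phi$. Induction now gives
$$T^n(x,\eta)=(U^nRx,\Phi(U^nx)),\qquad n\ge1.\tag{3.12}$$
Since $Re_0=e_0$, (iii) holds with $\delta=a\sqrt\varepsilon$, which depends only on $k$.

Clearly $T0=0$. Conversely, if $(x,\eta)$ is fixed, then $x=URx\in X$. Hence $x=Ux$, so $x=0$ and $\eta=\Phi(0)=0$. This proves (ii).

**Step 4.** We prove (i).

Fix $n\ge1$. By Lemma 2.1, it suffices to show that $N=kI+(1-k)T^n$ is nonexpansive. The set
$$Z=\Big\{(x,\eta)\in C:x\notin\bigcup_i(O_i\cup O_i')\Big\}$$
is closed. On it $T^n(x,\eta)=(U^nx,0)$, so the restriction of $N$ to $Z$ is nonexpansive.

Consider a segment in $C$ with direction $(\xi,\eta')$, and a point $(x,\eta)\notin Z$ on it other than an endpoint. Let $x\in O_i\cup O_i'$. By (3.12) and Step 2, $T^n$ has a right derivative $(U^nG\xi,\phi)$ along the segment at this point. If $p_i(x)>a$, then $\phi=0$. If $p_i(x)\le a$, then $\|\phi\|\le\sqrt\varepsilon|\xi_i|$, while $m=-e_i$ and $\theta=1$. In both cases $\|\phi\|^2\le\varepsilon\theta\langle\xi,m\rangle^2$. Therefore (2.7) yields
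$$\|(U^nG\xi,\phi)\|^2\le\|(\xi,\eta')\|^2+k\|(\xi,\eta')-(U^nG\xi,\phi)\|^2.$$
By (2.2), the right derivative of $N$ has norm at most $\|(\xi,\eta')\|$. Since $N$ is continuous, the mean value inequality shows that $N$ is nonexpansive on every segment that meets $Z$ at most at its endpoints.

Finally, suppose that a segment $[z_1,z_2]\subset C$ meets $Z$. Let $z_1'$ and $z_2'$ be its first and last points in $Z$. Then
$$\|Nz_1-Nz_2\|\le\|z_1-z_1'\|+\|z_1'-z_2'\|+\|z_2'-z_2\|=\|z_1-z_2\|.$$
This proves (i). □

Taking $Y=\mathbb R$, we obtain the failure of the ergodic theorem.

**Corollary 3.2.** *For every $k\in(0,1)$ there are a bounded closed convex set $C\subset\ell^2$, a point $z\in C$, and a mapping $T:C\to C$ with a unique fixed point and all powers $k$-strictly pseudo-contractive, such that the means $z_n=\frac1n\sum_{j=1}^nT^jz$ do not converge weakly and*
$$\inf_{n\ge2,\ h\ge1}\|z_n-T^hz_n\|>0.$$
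*Likewise, for every regular matrix $(c_{nj})$, there are such $C$, $z$ and $T$ for which $\sum_jc_{nj}T^jz$ does not converge weakly.*

*Proof.* Use the construction of Theorem 3.2 with $Y=\mathbb R$ and $z=(e_0,0)$. Let $b_j$ be alternately $1/2$ and $1$ on the blocks $l!\le j<(l+1)!$. The last coordinate of $z_n$ has lower limit $\delta/2$ and upper limit $\delta$, so $(z_n)$ does not converge weakly.

For $n\ge2$, all coordinates of $\frac1n\sum_{j=1}^ne_j$ are at most $1/2$. By (3.12), the last coordinate of $T^hz_n$ is therefore zero, and $\|z_n-T^hz_n\|\ge\delta/2$.

For the last assertion, take $b_j=d_j$ from Lemma 2.3. □

**Remark 3.2.** Divergence of the Cesàro means requires infinite dimension. Suppose that the powers of $T$ are $L$-Lipschitz and the orbit of $z$ has compact closure $\Omega$. By the Arzelà–Ascoli theorem, the operator $\phi\mapsto\phi\circ T$ on $C(\Omega)$ has relatively compact orbits, so its Cesàro averages converge strongly [10, Chapter 2]. Applying this to $\phi=\langle\cdot,v\rangle$ gives weak convergence of the means of $(T^jz)$.

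The scheme itself can fail in discrete time for a simpler reason.

**Example 3.1.** Let $0<k<1$ and $H=C=\mathbb R$. In (1.2), replace the integral mean by $\frac1n\sum_{j=1}^nQ^j=Q$, with $Q$ as in Remark 3.1(b). As in [12, Corollary 3.2], let $y_n=x_n$. Choose
$$u=0,\quad f=0,\quad A=I,\quad\mu=1,\quad\gamma=k,\quad\alpha_n=\frac1{n+4},\quad\beta_n=\frac12.$$
Let $V_1=-LI$ and $V_i=I$ for $i\ge2$, so that the only common fixed point is $0$. The mappings $kI+(1-k)V_i$ that generate $W_n$ are $-I,I,I,\dots$. If all the weights of $W_n$ equal $b\in(1/(1+k),1)$, then $W_n=(1-2b)I$ and $\varrho=L(2b-1)>1$. Starting from $x_1=1$, all iterates are positive and
$$x_{n+1}=\Big(\frac12+\Big(\frac12-2\alpha_n\Big)\varrho\Big)x_n.$$
The factor tends to $(1+\varrho)/2>1$, so $x_n\to\infty$.
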